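# Rational Learning Preserves Only the Convex Long-Run Predictions of Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kalai and Lehrer (1993) proved that rational learners in a discounted repeated game come to play approximate equilibria, and Levy (2015) showed that their play need not approach that of exact equilibria. We determine how much of this difference is visible in long-run frequencies and average payoffs. A restriction on long-run averages that holds in all Nash equilibria is guaranteed to hold under rational learning if and only if it is convex. The failure of non-convex restrictions is large and robust: for every discount factor, and almost every game in an open set of two-player games, learners can each average about 1/2, although every equilibrium leaves one of them with about 0 or less. With public randomisation the difference disappears: in every game, for all but countably many discount factors, one exact equilibrium reproduces all the long-run averages of the learners, path by path. We also settle Levy's question on Bayesian games.

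## 1 Introduction

Rational learning offers a reason to use Nash equilibrium in long relationships without assuming that anyone starts with correct expectations. Each player holds a belief about the strategies of the others, updates it by Bayes' rule, and maximises discounted payoff. [Kalai and Lehrer (1993)] show that if the beliefs contain a grain of truth, then continuation play is eventually close to that of an ε-equilibrium of the repeated game. The ε-equilibrium, however, changes with the date. Suppose we have proved that in every equilibrium of some model, cooperation either lasts forever or dies out. May we conclude the same about rational learners?

Much of the later literature concerns the hypothesis on beliefs. It is weakened in [Sandroni (1998)], its reach is questioned in [Nachbar (1997)] and [Foster and Young (2001)], and settings that permit learning are given in [Norman (2022)] and [Wyeth et al. (2025)]. The work closest to ours is [Levy (2015)], which concerns the conclusion. Levy constructs a game in which the learners' play is mutually singular to that of every exact equilibrium. His payoffs are non-generic, and the discrepancy does not show in any time average: in all but a vanishing fraction of stages, his players repeat one pure equilibrium of the stage game. His example thus leaves it possible that learning and exact equilibrium always agree on frequencies and average payoffs.

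This paper answers that question in three parts.

First, they can disagree sharply. For every discount factor we give an open set of two-player games such that, in almost all of them, cooperation that has stopped never resumes in any equilibrium. One player then ends up with essentially nothing. Rational learners in the same games can resume cooperation infinitely often, and divide the long-run payoffs in any proportion. In particular, the games in which Levy's phenomenon occurs form a set that is neither null nor meagre.

Second, convexity is exactly what determines whether a long-run prediction of equilibrium is guaranteed to carry over to learning. A statement such as "the frequency of cooperation is at most 1/3" always carries over. A statement such as "the frequency of cooperation is 0 or 1" need not.

Third, exact equilibrium is restored by public randomisation. In every game, for all but countably many discount factors, the learners' play can be coupled with the play of a single exact sunspot equilibrium so that all long-run averages agree almost surely. An initial lottery over equilibria would not achieve this, since it convexifies only expectations. The exceptional discount factors cannot be dispensed with.

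Levy also asks whether, in a repeated Bayesian game, convergence to exact equilibrium can fail for all type profiles. We show that it can fail almost surely when there are countably many types, and that it cannot when there are finitely many.

Several ingredients are borrowed. The limiting beliefs and empirical distributions of Bayesian learners are studied in [Jordan (1995)], [Nyarko (1994)] and [Nyarko (1998)], and [Foster and Vohra (1997)] relate the frequencies of calibrated myopic learners to correlated equilibria. Our Proposition 7.1 is an argument of that familiar kind. Delivering a payoff by a deterministic sequence of actions goes back to [Sorin (1986)] and [Fudenberg and Maskin (1991)]. The rigidity of indifference conditions in repeated games is exploited, for another purpose, in [Cavounidis et al. (2025)]. Public restarts are a standard way to imitate a lower discount factor; compare [Abreu et al. (1990)] and [Ellison (1994)]. From Levy we take the use of an indifferent type to generate summable belief errors, and the device of two players who disagree about a third.

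Section 2 presents the model and the results, and Section 3 outlines the arguments. The main example occupies Sections 4 to 6. Convex predictions are treated in Section 7, public randomisation in Section 8, and Bayesian games in Section 9. Section 10 exhibits an exceptional discount factor. Probabilistic tools are collected in the Appendix.

## 2 The Model and the Results

A stage game $G$ has finitely many players, finite action sets $A^k$, and payoffs $r^k:\overline A\to\mathbb R$, where $\overline A=\prod_k A^k$. In the repeated game $G^\infty$, actions are observed and payoffs are $\sum_{t\ge1}\beta^{t-1}r(a_t)$, with $0<\beta<1$. We write $\Lambda=1/(1-\beta)$.

The space of plays is $H_\infty=\overline A^{\mathbb N}$. For $h=(a_1,a_2,\dots)$, let $h|_t=(a_1,\dots,a_{t-1})$ and $Sh=(a_2,a_3,\dots)$. A profile $\sigma$ of behavioural strategies induces a measure $P_\sigma$ on $H_\infty$, and $\sigma_g$ denotes its continuation after a finite history $g$. The total variation norm is $\|\cdot\|$.

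*Equilibrium* means Nash equilibrium of $G^\infty$. A history $g$ is *reached* if $P_\sigma(g)>0$. If $\sigma$ is an equilibrium and $g$ is reached, then $\sigma_g$ is an equilibrium. We write $V^k(g)$ for its payoff to Player $k$; every action that he uses at $g$ yields him exactly $V^k(g)$.

**Definition 2.1.** A *learning process* is an array $\tau=(\tau^{j,k})$, where $\tau^{j,j}$ is the strategy of Player $j$ and $\tau^{j,k}$ is his belief about the strategy of Player $k$. Write $P_\tau$ for the measure induced by $(\tau^{j,j})_j$, and let $\tilde\tau^j=(\tau^{j,k})_k$. We require, for each $j$, that $\tau^{j,j}$ be a best reply to $(\tau^{j,k})_{k\ne j}$ and that $P_\tau\ll P_{\tilde\tau^j}$. The process has a *grain of truth* if $P_{\tilde\tau^j}\ge\rho P_\tau$ for some $\rho>0$ and all $j$.

**Theorem 2.2** ([Kalai and Lehrer (1993)]). *Let $\tau$ be a learning process. For $P_\tau$-a.e. $h$, every $\varepsilon>0$ and all large $t$, there is an $\varepsilon$-equilibrium $\sigma$ with $\|P_{\tau_{h|_t}}-P_\sigma\|<\varepsilon$.*

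Given $\beta$, call a game *generic* if the numbers $r^1(a)$, $a\in\overline A$, are linearly independent over the countable field $\mathbb Q(\beta)$. The other games form a countable union of hyperplanes, which is both null and meagre.

**Theorem 2.3.** *For every $\beta\in(0,1)$ and $\varepsilon>0$, there is a non-empty open set $\mathcal U$ of two-player games, in which Player 2 has a distinguished action $C$, with the following properties.*

*(a) In every equilibrium of every generic game in $\mathcal U$, almost surely, the stages at which $C$ is played form an interval (possibly empty or infinite), and one of the players receives at most $\varepsilon$ at all but finitely many stages.*

*(b) For every game in $\mathcal U$ and every $\lambda\in(0,1)$, there is a learning process with a grain of truth under which, almost surely, $C$ has limiting frequency $\lambda$ and the average payoffs converge to within $\varepsilon$ of $(1-\lambda,\lambda)$ in each coordinate.*

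*If $\beta>1/2$, the games can be taken to be $4\times3$.*

Thus a single tail event has probability one under learning and probability zero under every equilibrium. This implies, in particular, mutual singularity at every date.

**Definition 2.4.** A *statistic* is a continuous map $\varphi$ from $H_\infty$ to a Euclidean space. Its averages are
$$\overline\varphi_T(h)=\frac1T\sum_{t=1}^T\varphi(S^{t-1}h).$$
*Equilibrium predicts* a closed set $F$ for $\varphi$ if $\operatorname{dist}(\overline\varphi_T,F)\to0$ almost surely in every equilibrium.

Average payoffs and the frequencies of finite patterns of actions are averages of statistics.

**Theorem 2.5.** *Fix $\beta\in(0,1)$ and a non-empty closed subset $F$ of a Euclidean space.*

*(a) Suppose $F$ is convex. In any game, if equilibrium predicts $F$ for $\varphi$, then $\operatorname{dist}(\overline\varphi_T,F)\to0$ almost surely under every learning process.*

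*(b) Suppose $F$ is not convex. In every generic game in $\mathcal U$, there is a statistic for which equilibrium predicts $F$, but whose averages converge almost surely to a point outside $F$ under some learning process with a grain of truth.*

A *sunspot equilibrium* is an equilibrium of the repeated game in which an independent uniform signal is publicly observed before each stage.

**Theorem 2.6.** *For every game $G$ there is a countable set $\mathcal Z\subseteq(0,1)$ such that the following holds for $\beta\notin\mathcal Z$. For every learning process $\tau$, there are a sunspot equilibrium and a coupling of its play $h'$ with $h\sim P_\tau$ such that, almost surely,*
$$\overline\varphi_T(h)-\overline\varphi_T(h')\to0\quad\text{for every statistic }\varphi.$$
*There is a three-player game for which $\mathcal Z$ cannot be taken empty.*

The learners' averages are not assumed to converge.

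In a *repeated Bayesian game*, each player privately learns his type $\theta^k$, drawn from a finite or countable set. Types are independent, and each player's payoff depends on the actions and on his own type. Let $G(\theta)$ be the stage game of the type profile $\theta$. Given a Bayesian equilibrium $\eta$, we say that *play converges* at $(\theta,h)$ if
$$\inf_\sigma\|P_{\eta_{h|_t}}(\cdot\mid\theta)-P_\sigma\|\to0,$$
where $\sigma$ ranges over the equilibria of $G^\infty(\theta)$. The next theorem answers the second question in Section 2 of [Levy (2015)].

**Theorem 2.7.** *(a) If the type sets are finite, then in every Bayesian equilibrium play converges with positive probability.*

*(b) For every $\beta$, there is a two-player game with countably many types, and a Bayesian equilibrium $\eta$, with the following property. For every $\theta$ and every history $g$ of positive probability given $\theta$, we have $P_{\eta_g}(\cdot\mid\theta)\perp P_\sigma$ for all equilibria $\sigma$ of $G^\infty(\theta)$.*

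We leave two questions open. The hyperplanes excluded in Theorem 2.3(a) are dense, and we have not shown that the disagreement can hold for *all* games in an open set. Also, our example uses threats that are not credible, as the Kalai–Lehrer model permits. It would be interesting to know what happens if players must optimise after every history.

## 3 Informal Overview

- In the main example, $C$ is a dominated action for Player 2. A threat can make him play it, but no difference between equilibrium continuations can compensate him for it. Hence he never mixes in equilibrium.
- The threat is barely sufficient. Whenever he plays $C$, there must therefore be a branch of the equilibrium on which he plays it forever.
- Since Player 2 never mixes, Player 1 gets the same payoff on every branch. If cooperation stopped and resumed, a finite sequence of payoffs would have to balance *exactly*. Generic payoffs do not allow this.
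- A sequence of length $n$ can balance up to an error of order $\beta^n$. Under learning, a belief error of that order makes up the difference. These errors are summable, so cooperation can resume infinitely often.
- In any game, the learners' frequencies approach mixtures of equilibrium distributions. To produce a mixture along a single path, one must keep abandoning one equilibrium for another. Random public restarts make this possible for equilibria of slightly less patient players. For all but countably many $\beta$, those equilibria suffice.

## 4 The Stage Game

Fix $\beta$ and an integer $N>(1-\beta)/\beta$; if $\beta>1/2$, take $N=1$. Let
$$M=3\Lambda^2,\qquad m=\frac1\Lambda\Big(\frac M\beta+\frac18\Big)-1,\qquad Z=\frac4\beta,$$
$$B=2\Lambda+Z+m+M+2,\qquad K=2M(2B\Lambda+1).$$
Then $m>2$ and
$$M-\beta\Lambda m=\beta\left(\Lambda-\tfrac18\right).\tag{4.1}$$
Player 1 has actions $c,d_0,\dots,d_N,x$, and Player 2 has actions $C,D,X$. The game $G_0$ is:

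| | $C$ | $D$ | $X$ |
|---|---|---|---|
| $c$ | $0,\ 1$ | $-K,\ 1+M$ | $-Z,\ -K$ |
| $d_j$ | $-\frac32\beta\Lambda,\ -M$ | $1+\frac jN,\ 0$ | $-Z,\ -K$ |
| $x$ | $-K,\ -m-M$ | $-K,\ -m$ | $-K,\ -K$ |

For any game with these actions, write
$$y_j=r^1(d_j,D),\qquad V^*=\Lambda r^1(c,C),\qquad W^*=\frac{V^*-r^1(d_0,C)}\beta.$$
In $G_0$ we have $W^*=\frac32\Lambda$, and therefore
$$0<y_{j+1}-y_j<\beta\Lambda(y_N-y_0)\quad(0\le j<N),\qquad \Lambda y_0<W^*<\Lambda y_N.\tag{4.2}$$
Let $\mathcal U$ consist of the games whose payoffs all differ from those of $G_0$ by less than $\gamma$. Here $0<\gamma\le\min\{\varepsilon,\beta/(100\Lambda)\}$ is small enough that (4.2) holds throughout $\mathcal U$. Note that
$$2\gamma\Lambda+2\gamma/\beta\le\tfrac1{25}.\tag{4.3}$$
Until the end of Section 6, we fix a game in $\mathcal U$.

**Lemma 4.1.** *Every $z\in I=[\Lambda y_0,\Lambda y_N]$ has an expansion $z=\sum_{k\ge0}\beta^ky_{j_k}$.*

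*Proof.* By (4.2), the intervals $y_j+\beta I$ cover $I$. Write $z=y_{j_0}+\beta z'$ with $z'\in I$, and iterate. □

## 5 The Strategies and Beliefs

Fix $\lambda\in(0,1)$ and a large integer $n_0$. Play proceeds in rounds $n=n_0,n_0+1,\dots$, each with two phases.

- In the *$C$-phase*, Player 2 plays $C$. At each stage, Player 1 plays $d_0$ with probability $q_n=(1-\lambda)/(\lambda n^2)$, and $c$ otherwise. The phase ends with the first $d_0$.
- The *$D$-phase* lasts $n^2$ stages, and Player 2 plays $D$. Player 1 plays $d_{j_0},\dots,d_{j_{n-1}}$ and then repeats $d_0$. Here $(j_k)$ is an expansion of $W^*+3\Lambda\beta^n$, which lies in $I$ if $n_0$ is large.

An $X$ at the first stage of a $D$-phase is forgiven: play goes on as if $D$ had been played. Any other action of probability zero is a *deviation*, after which the strategies prescribe $(x,X)$ forever.

Let $W_n$ be Player 1's discounted payoff from the $D$-phase of round $n$, followed by the continuation value $V^*$. The corresponding payoff stream agrees with the above expansion in its first $n$ terms, and the terms of both lie in $[-\gamma,2+\gamma]$. Hence $0<W_n-W^*<6\Lambda\beta^n$. Put
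$$\delta_n=\frac{W_n-W^*}{y_{j_0}-r^1(d_{j_0},X)}\in(0,6\Lambda\beta^n).\tag{5.1}$$

Player 2 has correct beliefs. Player 1's beliefs are correct, except that he expects $X$ with probability $\delta_n$ at the first stage of the $D$-phase of round $n$.

**Lemma 5.1.** *If $n_0$ is large, each player is best-replying to his beliefs.*

*Proof.* Assign to Player 1 the value $V^*$ throughout each $C$-phase, and $W^*$ at the start of each $D$-phase. At later stages of a $D$-phase, assign the value of its remaining payoffs followed by $V^*$. We have
$$V^*=r^1(c,C)+\beta V^*=r^1(d_0,C)+\beta W^*.$$
Together with (5.1), this shows that under his beliefs every action he uses attains the assigned value. All these values are at least $-\gamma\Lambda$, whereas a deviation yields at most
$$2+\gamma+\beta\Lambda(-Z+\gamma)<-\gamma\Lambda.$$
The assigned values are bounded and solve his optimality equation, so his strategy is optimal.

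For large $n_0$, Player 2's expected stage payoff under the prescribed strategies is always at least $-\gamma$. After a deviation he gets at most $-m+\gamma<-\gamma$ per stage. In a $D$-phase, $D$ is his best reply in the stage game, so neither a deviation nor a forgiven $X$ is profitable.

In a $C$-phase, the probability that the action profile $k$ stages ahead differs from $(c,C)$ is at most $(k+1)q_{n_0}$. For large $n_0$, his expected continuation value from the next stage is therefore at least $\Lambda(1-\gamma)-\frac1{16}$. A deviation gains at most $M+2\gamma$ at once. By (4.1), it subsequently loses at least
$$\beta\left(\Lambda+\Lambda m-\tfrac1{16}-2\gamma\Lambda\right)=M+\beta\left(\tfrac1{16}-2\gamma\Lambda\right),$$
which is larger by (4.3). □

**Lemma 5.2.** *The beliefs contain a grain of truth.*

*Proof.* Player 1's belief is equivalent to a mixed strategy that selects in advance the rounds in which $X$ is played, independently and with probabilities $\delta_n$. With probability $\rho=\prod_{n\ge n_0}(1-\delta_n)>0$, no round is selected, and the result is Player 2's true strategy. □

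*Proof of Theorem 2.3(b).* The lengths of the $C$-phases are independent geometric variables, with means $\lambda n^2/(1-\lambda)$ and variances $O(n^4)$. By Kolmogorov's strong law, their total through round $n$ is almost surely asymptotic to $\frac{\lambda}{1-\lambda}\cdot\frac{n^3}3$. The $D$-phases through round $n$ have total length asymptotic to $n^3/3$. It follows that the length of a round is negligible relative to the time already elapsed.

Only $O(n^2)$ of these stages have a profile other than $(c,C)$ or $(d_0,D)$. These two profiles therefore have limiting frequencies $\lambda$ and $1-\lambda$. Their payoffs are within $\gamma$ of $(0,1)$ and $(1,0)$, respectively. □

**Remark 5.3.** The same play arises in a Bayesian equilibrium with two types. Given a prior $\rho'\in(0,1)$, take $n_0$ so large that $\rho\ge\rho'$. Player 1's belief is then a mixture of the true strategy, with weight $\rho'$, and another strategy. Assign the latter to a second type of Player 2 whose payoff is identically zero.

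## 6 Proof That Cooperation Never Resumes in Equilibrium

The first lemma holds in every two-player game.

**Lemma 6.1.** *Let $\sigma$ be an equilibrium and $h=(a_1,a_2,\dots)$ a play. Suppose that for all $s\ge t$, the history $h|_s$ is reached and $\sigma^2(h|_s)$ is pure. Then*
$$\sum_{s\ge t}\beta^{s-t}r^1(a_s)=V^1(h|_t).$$

*Proof.* Player 1 uses $a^1_s$ at $h|_s$, and Player 2 plays $a^2_s$ there with certainty. Hence $V^1(h|_s)=r^1(a_s)+\beta V^1(h|_{s+1})$. Iterate this identity. □

Now fix an equilibrium $\sigma$ of our game.

**Lemma 6.2.** *At every reached history, Player 2 plays a pure action, and only the profiles $(c,C)$, $(d_j,C)$ and $(d_j,D)$ can occur.*

*Proof.* Stage payoffs are at most $B$. Each player can guarantee $-B$ per stage, by playing $d_0$ or $D$. So an action used at a reached history has expected stage payoff at least $-2B\Lambda$. This excludes $x$ and $X$.

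If $c$ is used while $D$ has probability $q$, then $\gamma-qK\ge-2B\Lambda$, so
$$q\le\frac1{2M}.\tag{6.1}$$
Player 2's expected stage payoff at a reached history is thus at most $1+\frac12+\gamma\le2$. By playing $D$ forever from such a history, he gets at least $-\beta\Lambda m-\gamma\Lambda$, since $x$ is not used at the current stage. This is at least $-M$ by (4.1). Hence, at all reached histories,
$$-M\le V^2\le2\Lambda.$$

Suppose he used both $C$ and $D$ at a reached history. The histories following either action would be reached, so the advantage of $D$ over $C$ would be at least
$$M-2\gamma-\beta(M+2\Lambda)=3\Lambda-2\beta\Lambda-2\gamma>0.$$
This is a contradiction. So his action is pure, and (6.1) now excludes $(c,D)$. □

**Lemma 6.3.** *Suppose Player 2 plays $C$ at a reached history $g$. Then, for some action $a$ of Player 1, every initial segment of*
$$\big(g,(a,C),(c,C),(c,C),\dots\big)$$
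*is reached.*

*Proof.* For reached $g$, define the loss
$$\ell(g)=\Lambda r^2(c,C)-V^2(g)=E_{\sigma_g}\sum_{t\ge1}\beta^{t-1}\big(r^2(c,C)-r^2(a_t)\big).$$
By Lemma 6.2, each difference in the sum is either zero, when $a_t=(c,C)$, or at least $1-2\gamma$. In particular, $\ell\ge0$.

Suppose $C$ is played at $g$, and let $g^+$ be the random history one stage later. Switching to $D$ forever is not profitable, so
$$\beta\,E[V^2(g^+)]\ge M-2\gamma-\beta\Lambda(m+\gamma).$$
By (4.1) and (4.3),
$$E[\ell(g^+)]\le\tfrac18+2\gamma\Lambda+2\gamma/\beta\le\tfrac16.\tag{6.2}$$
Some reached history $(g,(a,C))$ therefore has loss at most $1/6$.

Next, let $g'$ be any reached history with $\ell(g')\le1/3$. The probability that the profile played at $g'$ differs from $(c,C)$ is at most $1/(3(1-2\gamma))\le1/2$. So $C$ is played at $g'$, and (6.2) applies there. Since $(c,C)$ has probability at least $1/2$ and losses are non-negative, $(g',(c,C))$ is reached and has loss at most $1/3$. The lemma follows by induction. □

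*Proof of Theorem 2.3(a).* Suppose $C$ is played at a reached history $g$, and again at a reached history $(g,w)$, where $w$ contains a stage with $D$. Apply Lemma 6.3 to both histories. We obtain two continuations of $g$, each eventually constant at $(c,C)$. The first contains no $D$, and the second contains one.

By Lemmas 6.1 and 6.2, both continuations give Player 1 the payoff $V^1(g)$. Subtracting gives
$$\sum_{a\in\overline A}f_a\,r^1(a)=0,$$
where $f_a$ is the discounted number of occurrences of $a$ in the second continuation minus that in the first. The continuations are eventually constant, so $f_a\in\mathbb Q(\beta)$. Moreover, $f_{(d_j,D)}>0$ for some $j$. This is impossible in a generic game.

Hence the stages with $C$ almost surely form an interval. If $C$ is played from some stage on, Player 1 receives at most $\gamma$ at each of those stages. Otherwise, from some stage on, only profiles $(d_j,D)$ occur, and Player 2 receives at most $\gamma$ at each. □

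**Remark 6.4.** One game serves for all but countably many discount factors in an interval. With $N$ fixed, $G_0$ depends continuously on $\beta$, and $\gamma$ can be chosen locally constant. A game close enough to $G_0$ thus belongs to $\mathcal U$ for all nearby $\beta$. If Player 1's payoffs are linearly independent over $\mathbb Q$, the game is generic unless $\beta$ is a root of one of the countably many non-zero polynomials $\sum_a r^1(a)f_a$, where the $f_a$ are polynomials with rational coefficients. So Theorem 2.6 would be false without public randomisation.

## 7 Convex Predictions

Enumerate the finite words $w_1,w_2,\dots$ in $\overline A$, and identify each with the set of plays that begin with it. The metric
$$d(\mu,\nu)=\sum_i2^{-i}|\mu(w_i)-\nu(w_i)|$$
induces weak convergence on the compact set $\Delta(H_\infty)$. It comes from a norm, so the distance to a convex set is a convex function.

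For a finite set $J$ of stages, let $e_J(h)$ be the average of the point masses at $S^{t-1}h$, $t\in J$. Write $e_T=e_{\{1,\dots,T\}}$, so that $\overline\varphi_T(h)=\int\varphi\,de_T(h)$. Partition the stages into consecutive intervals $J_1,J_2,\dots$ with $|J_n|=n$.

The space of strategy profiles is compact in the product topology, and both $P_\sigma$ and the payoffs are continuous in $\sigma$. Hence the set $\mathcal E(\beta)$ of equilibria is compact. Define
$$\mathcal N(\beta)=\Big\{\int P_\sigma\,d\pi(\sigma):\pi\in\Delta(\mathcal E(\beta))\Big\},$$
$$\mathcal M(\beta)=\{\mu\in\mathcal N(\beta):\mu\text{ is }S\text{-invariant}\}.$$
Both sets are compact and convex. They are non-empty, as one sees by repeating an equilibrium of the stage game.

**Proposition 7.1.** *Under any learning process, almost surely,*
$$d(e_{J_n}(h),\mathcal M(\beta))\to0\qquad\text{and}\qquad d(e_T(h),\mathcal M(\beta))\to0.$$

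*Proof.* A limit of $\varepsilon$-equilibria with $\varepsilon\to0$ is an equilibrium. So Theorem 2.2 and compactness give $d(P_{\tau_{h|_t}},\mathcal N(\beta))\to0$ almost surely. By convexity, the same holds for the averages of these measures over $t\in J_n$. By Lemma A.2, every limit point of $e_{J_n}(h)$ then lies in $\mathcal N(\beta)$. Each limit point is invariant, because $e_{J_n}(h)$ and its image under $S$ differ by at most $1/n$ on any set. This proves the first claim.

The measure $e_T(h)$ is within $O(T^{-1/2})$ of the average of the $e_{J_n}(h)$ with $J_n\subseteq\{1,\dots,T\}$, weighted by length. The second claim follows by convexity. □

*Proof of Theorem 2.5.* (a) Let $\mu\in\mathcal M(\beta)$. Since $\mu$ is a mixture of equilibrium distributions, $\operatorname{dist}(\overline\varphi_T,F)\to0$ holds $\mu$-almost surely. Invariance, Jensen's inequality and bounded convergence give
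$$\operatorname{dist}\Big(\int\varphi\,d\mu,F\Big)=\operatorname{dist}\Big(\int\overline\varphi_T\,d\mu,F\Big)\le\int\operatorname{dist}(\overline\varphi_T,F)\,d\mu\to0.$$
Thus $\int\varphi\,d\mu\in F$ for all $\mu\in\mathcal M(\beta)$. Now apply Proposition 7.1.

(b) Choose $u,v\in F$ and $\lambda\in(0,1)$ with $\lambda u+(1-\lambda)v\notin F$. Let $\varphi(h)=u$ if Player 2's first action in $h$ is $C$, and $\varphi(h)=v$ otherwise. By Theorem 2.3, the averages converge almost surely to $u$ or to $v$ in every equilibrium, and to $\lambda u+(1-\lambda)v$ under a learning process with a grain of truth. □

## 8 Public Randomisation

This section proves the first assertion of Theorem 2.6.

**Lemma 8.1.** *There is a countable set $\mathcal Z$ such that, if $\beta\notin\mathcal Z$ and $\mu\in\mathcal M(\beta)$, then $(\beta,\mu)$ lies in the closure of*
$$\Gamma_\beta=\{(\beta',\mu'):0<\beta'<\beta,\ \mu'\in\mathcal M(\beta')\}.$$

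*Proof.* For each set $O$ in a countable base of $\Delta(H_\infty)$, let $Y_O=\{\beta:\mathcal M(\beta)\cap O\ne\emptyset\}$. Only countably many points of $Y_O$ are isolated from the left, since such points are the right endpoints of disjoint intervals. Let $\mathcal Z$ consist of these points, for all $O$.

If $\beta\notin\mathcal Z$ and $\mu\in\mathcal M(\beta)\cap O$, then $\mathcal M(\beta')$ meets $O$ for values $\beta'<\beta$ arbitrarily close to $\beta$. □

Fix $\beta\notin\mathcal Z$ and a learning process $\tau$. Choose a sequence $(\beta_i,\mu_i)$ dense in $\Gamma_\beta$. Write $\mu_i=\int P_\sigma\,d\pi_i(\sigma)$ with $\pi_i\in\Delta(\mathcal E(\beta_i))$, and put $q_i=1-\beta_i/\beta$. The finite non-empty sets
$$I_n=\{i\le n:q_i\ge q_1n^{-1/4}\}$$
increase to $\mathbb N$. Let $i_n=i_n(h)$ be the least index minimising $d(e_{J_n}(h),\mu_i)+q_i$ over $I_n$. This is a Borel function of $h$.

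The functions $\nu\mapsto\min_{i\in I_n}(d(\nu,\mu_i)+q_i)$ are 1-Lipschitz. By Lemma 8.1, they tend to zero pointwise on the compact set $\mathcal M(\beta)$, and hence uniformly on it. Proposition 7.1 therefore gives, for $P_\tau$-a.e. $h$,
$$d(e_{J_n}(h),\mu_{i_n})\to0\qquad\text{and}\qquad q_{i_n}\to0.\tag{8.1}$$

We now define a profile with public randomisation. Each signal is split into as many independent signals as needed.

- Before the first stage, a play $h\sim P_\tau$ is publicly drawn. The actual play will be denoted by $h'$; this defines the coupling.
- Time is divided into *episodes*. An episode that begins at a stage in $J_n$ has index $i=i_n(h)$.
- At the start of an episode of index $i$, a profile $\sigma\sim\pi_i$ is publicly drawn. The players follow $\sigma$, applied to the history since the start of the episode.
- After each of its stages, the episode ends with probability $q_i$, as determined by a fresh signal.

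**Lemma 8.2.** *This profile is a sunspot equilibrium at discount factor $\beta$.*

*Proof.* Actions affect neither the timing of the episodes nor the profiles drawn. Condition on everything observed at the start of an episode, including its index $i$ and profile $\sigma$. Its $s$-th stage takes place with probability $(1-q_i)^{s-1}$, and so carries weight
$$\beta^{s-1}(1-q_i)^{s-1}=\beta_i^{s-1}.$$
Conditional on the episode continuing, further signals serve a deviator only as a randomising device. His expected payoff from the episode is thus proportional to the $\beta_i$-discounted payoff of some mixed strategy against the others' strategies in $\sigma$. As $\sigma\in\mathcal E(\beta_i)$, conforming maximises it. Summing over episodes proves the lemma. □

*Proof of the first assertion of Theorem 2.6.* Condition on a play $h$ satisfying (8.1), and fix a word $w$ of length $k$. Let $Y_n$ count the occurrences of $w$ in $h'$ that lie entirely within $J_n$. Let $\mathcal F_n$ be generated by the signals and actions up to the end of $J_n$.

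Take a stage $t\in J_n$ that is at least $\sqrt n$ stages after the start of $J_n$, and condition on $\mathcal F_{n-1}$. The episode in progress at the end of $J_{n-1}$ has its index in $I_n$. It is therefore still in progress at $t$ with probability at most $\exp(-q_1n^{1/4})$.

Otherwise, $t$ belongs to an episode of index $i_n$. That episode covers the stages $t,\dots,t+k-1$, except with probability at most $kq_{i_n}$. Given its starting date, and given that it covers these stages, its profile still has distribution $\pi_{i_n}$. Since $\mu_{i_n}$ is invariant, $w$ then occurs at $t$ with probability exactly $\mu_{i_n}(w)$.

Summing over $t$ and using (8.1), we get
$$E[Y_n\mid\mathcal F_{n-1}]=n\,\mu_{i_n}(w)+o(n)=n\,e_{J_n}(h)(w)+o(n).$$
As $0\le Y_n\le n$, the martingale $\sum_n(Y_n-E[Y_n\mid\mathcal F_{n-1}])/n^2$ is bounded in $L^2$, and converges almost surely. By Kronecker's lemma, almost surely,
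$$\sum_{l\le n}Y_l=\sum_{l\le n}l\,e_{J_l}(h)(w)+o(n^2).$$

The intervals $J_1,\dots,J_n$ have total length $n(n+1)/2$. At most $kn$ occurrences of $w$ cross their endpoints, and $J_{n+1}$ has only $n+1$ stages. Hence $e_T(h')(w)-e_T(h)(w)\to0$.

This holds almost surely for all words at once. Every statistic is a uniform limit of functions of finitely many stages, so the assertion follows. □

## 9 Bayesian Games

*Proof of Theorem 2.7(a).* After any history $g$ of positive probability, the posterior on types is a product measure. Let $\Theta^k(g)$ be the support of its $k$-th factor. These sets can only shrink as $g$ is extended. Choose $g^*$ of positive probability that minimises $\sum_k|\Theta^k(g)|$. Then no type is ruled out by any extension of $g^*$ that has positive probability.

Let $\sigma^k$ be a behavioural strategy equivalent, by Kuhn's theorem, to drawing a type of Player $k$ from the posterior at $g^*$ and following that type's continuation strategy. Then $P_\sigma$ is the distribution of play after $g^*$. We claim that $\sigma$ is an equilibrium of $G^\infty(\theta)$ for every $\theta\in\prod_k\Theta^k(g^*)$.

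The continuation strategy of type $\theta^k$ is a best reply to $\sigma^{-k}$. Suppose that $P_\sigma(g)>0$ and that $\sigma^k$ uses $a^k$ at $g$. Observing $g$ and then $a^k$ does not rule out $\theta^k$. So this type, playing against $\sigma^{-k}$, reaches $g$ and uses $a^k$ there with positive probability. Hence $a^k$ attains the maximum in his optimality equation at $g$. Under discounting, a strategy that uses only such actions at the histories it reaches is optimal. This proves the claim.

It follows that $\sigma_g$ is an equilibrium of $G^\infty(\theta)$ whenever $P_\sigma(g)>0$. Given $\theta$, the distribution of play after $g^*$ is absolutely continuous with respect to $P_\sigma$. By Theorem A.1, play converges almost surely conditional on $g^*$. □

We turn to part (b).

**The game.** Choose $k_0\in\mathbb N$ with $\beta^{k_0}\le1/2$, and let $k_n=k_0+n$. Player 1 has one type. The types of Player 2 are the finite sets $\theta\subset\{1,2,\dots\}$. Under the prior, each $n$ belongs to $\theta$ independently with probability $\beta^{k_n}$. This gives a finite set almost surely, and every finite set has positive probability.

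With $\max\emptyset=0$, define
$$\kappa_\theta=\beta\Big(\frac12-\sum_{i\in\theta}8^{-i}+\frac{8^{-\max\theta}}4\Big),\qquad \alpha_n(\theta)=\frac12-\sum_{i\in\theta,\ i<n}8^{-i}-\frac{8^{-n}}2.$$
Then $0<\kappa_\theta<1$ and $\frac13\le\alpha_n\le\frac12$. Since $\sum_{i>n}8^{-i}=8^{-n}/7$, we have
$$\begin{aligned}\kappa_\theta-\beta\alpha_n(\theta)&\le-\tfrac\beta4\,8^{-n}&&\text{if }n\in\theta,\\ \kappa_\theta-\beta\alpha_n(\theta)&\ge\tfrac\beta4\left(8^{-n}+8^{-\max\theta}\right)&&\text{if }n\notin\theta.\end{aligned}\tag{9.1}$$
Player 1 can do nothing ($o$), impose a fine ($f$), or pay a cost ($p$). Player 2 has actions $L$ and $R$. The payoffs are
$$r^1=-\mathbf 1[a^1=p]-\tfrac4\beta\mathbf 1[a^2=R],\qquad r^2=-\mathbf 1[a^1=f]-\kappa_\theta\mathbf 1[a^2=R].$$

**The strategies.** Divide time into blocks that begin at stages $1=t_1<t_2<\cdots$, chosen so that
$$t_{n+1}-t_n\ge k_n+3,\qquad 2\Lambda\beta^{t_{n+1}-t_n}<\tfrac\beta4\,8^{-n}.\tag{9.2}$$
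The players play $o$ and $L$, with the following exceptions.

- At stage $t_n$, type $\theta$ plays $R$ if $n\in\theta$.
- If $L$ was played at $t_n$, Player 1 plays $f$ at $t_n+1$ with probability $\alpha_n$. He computes $\alpha_n$ from the set of earlier blocks that began with $R$.
- If he played $f$ in block $n-1$, he plays $p$ at $t_n+2+k_n$. If he did not, or if $n=1$, he plays $p$ at $t_n+2$ provided that $R$ was played at $t_n$.
- After an action of Player 1 that has probability zero, every type plays $R$ forever.

**Lemma 9.1.** *These strategies form a Bayesian equilibrium.*

*Proof.* Player 1's choice between $f$ and $o$ in block $n-1$ affects his payoff only through his payment in block $n$. That payment costs either $\beta^{t_n+1+k_n}$ for sure, or $\beta^{t_n+1}$ with probability $\beta^{k_n}$. So he is indifferent.

An action of probability zero saves him at most $\Lambda$ in payments. It raises the probability of $R$ at every later stage from at most $1/2$ to $1$, which costs at least $2\Lambda$.

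For Player 2, playing $R$ other than at the start of a block is a pure loss. At $t_n$, the action $R$ costs $\kappa_\theta$, while $L$ brings an expected discounted fine of $\beta\alpha_n$. By (9.1), a first departure from his strategy at $t_n$ loses at least $\frac\beta48^{-n}$ within the block. It saves at most $2\Lambda\beta^{t_{n+1}-t_n}$ in later blocks, which is smaller by (9.2). □

*Proof of Theorem 2.7(b).* Fix $\theta$ and $g$, and let $P=P_{\eta_g}(\cdot\mid\theta)$. We keep the original numbering of the stages. Suppose that $\sigma$ is an equilibrium of $G^\infty(\theta)$ and that $P_\sigma$ is not singular to $P$. Then some probability measure $\nu$ is absolutely continuous with respect to both. Applying Theorem A.1 twice gives, for $\nu$-a.e. $h$,
$$\|P(\cdot\mid h|_t)-P_\sigma(\cdot\mid h|_t)\|\to0.\tag{9.3}$$

Consider Player 2's expected discounted cost from stage $t$ on, leaving out the fine at stage $t$ itself, which he can no longer affect. Under $P$, he plays only $L$ after block $\max\theta$. So this cost is at most $\beta\alpha_n(\theta)+o(1)$, where $n$ is the least index with $t_n+1>t$. By (9.1), its upper limit as $t\to\infty$ is strictly below $\kappa_\theta$. By (9.3), the same is true under $P_\sigma$ along $\nu$-a.e. play.

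If $\sigma^2$ used $R$ at $h|_t$, this cost would be at least $\kappa_\theta$. Hence, for $\nu$-a.e. $h$, the action $\sigma^2(h|_t)$ is pure for all large $t$. By Lemma 6.1, Player 1's realised total payoff along such a play equals his expected total payoff under $\sigma$ conditional on some finite history. It therefore lies in a countable set, $\nu$-almost surely.

Under $P$, however, this payoff has no atoms. Up to a scale factor and a term that takes finitely many values, it equals
$$-\sum_{n\ge n_1}\beta^{t_n+1+k_n}\,\mathbf 1[f\text{ is played in block }n-1]$$
for a large $n_1$. The indicators are independent, with probabilities in $[\frac13,\frac12]$, so each sequence of indicators has probability zero. By (9.2), each weight exceeds the sum of all later weights, so different sequences give different sums. The countable set above thus has $P$-probability zero, contradicting $\nu\ll P$. □

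## 10 An Exceptional Discount Factor

We complete the proof of Theorem 2.6. Let $\beta=1/4$, so that $\Lambda=4/3$ and $\beta\Lambda=1/3$.

Player 0 chooses a number $z\in\{-1,0,1\}$ or the action $x$. He receives $-1$ if he plays $x$, and $0$ otherwise. Players $j=1,2$ choose $C$ or $D$, and receive
$$r^j=b_j(a^0)+4\cdot\mathbf 1[a^j=D]-5\cdot\mathbf 1[a^{3-j}=D],$$
where $b_j(z)=|z|+(-1)^jz$ and $b_j(x)=-10$.

**Lemma 10.1.** *In every sunspot equilibrium, the limiting frequency of $(C,C)$ is almost surely $0$ or $1$.*

*Proof.* All statements below hold almost surely. Player 0 never plays $x$, so the stage payoffs of the others lie in $[-5,6]$. Since $11\beta\Lambda<4$, neither of them mixes, given the history and the current signal.

By switching from $C$ to $D$ forever, Player $j$ gains $4$ at once and receives at least $-11$ at each later stage. If he plays $C$, his expected continuation value is therefore at least $(4-11\beta\Lambda)/\beta=\Lambda$.

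Now $r^1+r^2\le2$, with equality only if both play $C$. So once $(C,C)$ is played, it is played forever. □

**Lemma 10.2.** *There is a learning process under which $(C,C)$ almost surely has limiting frequency $1/2$.*

*Proof.* Let $q_t=(t+t_0)^{-2/3}$, with $t_0$ large. Play alternates between two phases.

- In a $C$-phase, Players 1 and 2 play $C$. At stage $t$, Player 0 plays $0$ with probability $q_t$, and otherwise plays $\pm1$ with equal probabilities. The phase ends with the first $0$.
- In the following $D$-phase, $(0,D,D)$ is played for as many stages as the $C$-phase lasted.

Any deviation leads to $(x,D,D)$ forever. Player $j=1,2$ believes that in a $C$-phase, Player 0 plays $(-1)^j$, $0$ and $-(-1)^j$ with probabilities $\frac12+2q_t$, $q_t$ and $\frac12-3q_t$. All other beliefs are correct. Lemma A.3 applies with $\chi_t=O(q_t^2)$, so absolute continuity holds.

Player 0 receives his maximal payoff. For Player $j=1,2$, the subjective continuation value $V$ is at least $-\Lambda$ as long as nobody has deviated. In a $D$-phase, a deviation lowers both his current payoff and his continuation value.

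At stage $t$ of a $C$-phase, he expects the stage payoff $1+4q_t$. Let $v$ be the infimum of $V-\Lambda$ over all $C$-phase histories. At such a history,
$$V-\Lambda\ge1+4q_t-\Lambda+\beta\big[(1-q_t)(\Lambda+v)-q_t\Lambda\big]=\tfrac{10}3q_t+\beta(1-q_t)v.$$
If $v<0$, this would give $v\ge\beta v$, which is impossible. Hence $V\ge\Lambda+\frac{10}3q_t$. For large $t_0$, his expected continuation value from the next stage is then at least
$$(1-q_t)\left(\Lambda+\tfrac{10}3q_{t+1}\right)-q_t\Lambda=\Lambda+\tfrac{10}3(1-q_t)q_{t+1}-\tfrac83q_t\ge\Lambda.$$
A deviation gains $4$ and loses at least $\beta(\Lambda+11\Lambda)=4$. So every player is best-replying.

The probability that a $C$-phase begins at stage $t$ and lasts more than $t^{5/6}$ stages is at most $\exp(-ct^{1/6})$, for some $c>0$. By the Borel–Cantelli lemma, the phase lengths are almost surely negligible relative to the elapsed time. The frequency of $(C,C)$ therefore tends to $1/2$. □

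By the two lemmas, the conclusion of Theorem 2.6 fails for this game at $\beta=1/4$.

## Appendix: Probabilistic Tools

**Theorem A.1** ([Blackwell and Dubins (1962)]). *If $\nu,P\in\Delta(H_\infty)$ and $\nu\ll P$, then $\|\nu(\cdot\mid h|_t)-P(\cdot\mid h|_t)\|\to0$ for $\nu$-a.e. $h$.*

**Lemma A.2.** *For every strategy profile $\sigma$ and $P_\sigma$-a.e. $h$,*
$$d\Big(e_{J_n}(h),\ \frac1n\sum_{t\in J_n}P_{\sigma_{h|_t}}\Big)\to0.$$

*Proof.* Fix a word $w$ of length $k$, and let $\xi_t=\mathbf 1[S^{t-1}h\in w]-P_{\sigma_{h|_t}}(w)$. Then $|\xi_t|\le1$, $E[\xi_t\mid h|_t]=0$, and $\xi_t$ is determined by $h|_{t+k}$. Along each residue class modulo $k$, these variables are martingale differences. Azuma's inequality gives
$$P_\sigma\Big(\Big|\sum_{t\in J_n}\xi_t\Big|>\varepsilon n\Big)\le2k\exp\Big(-\frac{\varepsilon^2n}{2k^2}\Big).$$
Apply the Borel–Cantelli lemma for every $w$ and every rational $\varepsilon>0$. □

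The last lemma is a standard sufficient condition of the type introduced in [Kakutani (1948)].

**Lemma A.3.** *Let $\sigma,\sigma'$ be profiles, and let $\sum_t\chi_t<\infty$. Suppose that at every history $g$ of length $t-1$ reached by $\sigma$, we have $\sigma(g)\ll\sigma'(g)$ and*
$$\sum_{a:\ \sigma'(g)[a]>0}\frac{(\sigma(g)[a]-\sigma'(g)[a])^2}{\sigma'(g)[a]}\le\chi_t.$$
*Then $P_\sigma\ll P_{\sigma'}$.*

*Proof.* The likelihood ratios $P_\sigma(h|_t)/P_{\sigma'}(h|_t)$ form a $P_{\sigma'}$-martingale whose second moments are at most $\prod_t(1+\chi_t)<\infty$. It converges in $L^2$, and its limit is a density of $P_\sigma$. □
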